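# The familywise error of backward elimination with kernel-based significance tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariate significance tests are often turned into selection procedures by backward elimination: the covariate with the largest p-value is dropped until all remaining p-values are at most $\alpha$. With $k$ redundant covariates there are $k$ opportunities to stop too early, which suggests an asymptotic error probability of at most $k\alpha$. This bound was stated for the kernel-based test of Diz-Castro, Febrero-Bande and González-Manteiga (2025). We show that it is false and determine what replaces it. The error is at most $(2^k-1)\alpha$, and the factor $2^k-1$ is the best possible for every $k$, even when the response is independent of the covariates. Moreover, the largest level that keeps the worst-case error below a fixed target is $2^{-k(1+o(1))}$. The main tool is a universality theorem for the joint limit law of the p-values. The bound $k\alpha$ also fails for least squares with equicorrelated covariates, where we find the exact first-order threshold. A different stopping rule gives asymptotic error $\alpha$ with no multiplicity correction.

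## 1. Introduction

A nonparametric regression model becomes harder to fit and to interpret with each additional covariate, so a significance test is seldom applied only once. A common way of using it repeatedly is backward elimination. Versions of this procedure based on model-free tests appear in Li et al. (2005), Zambom and Akritas (2012) and Wi et al. (2026). It is also how Diz-Castro et al. (2025), hereafter DFG, apply their test based on the kernel conditional mean dependence (KCMD) to real data.

In this paper, we ask how often this procedure retains a redundant covariate. Let $Y$ be a response in a separable Hilbert space and let $Z^1,\ldots,Z^d$ be Euclidean covariates. Write $[d]=\{1,\ldots,d\}$ and $Z^S=(Z^j)_{j\in S}$. When the current set of covariates is $S$, the procedure tests

$$\mathcal H_0(j,S):\quad \mathbb E[Y|Z^S]=\mathbb E[Y|Z^{S\setminus j}]\ \text{ a.s.} \tag{1.1}$$

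for every $j\in S$, and it stops if all these hypotheses are rejected at level $\alpha$. Remark 5 of DFG observes that, for a given $S$ containing a redundant covariate, stopping has asymptotic probability at most $\alpha$. It concludes that $k$ steps have error at most $k\alpha$. However, the set reached at each step is selected by the earlier tests. Starting from $k$ covariates, only $k(k+1)/2$ p-values are ever computed, so one might still expect a polynomial correction to be enough.

The literature says little about this question. Recent work on significance tests of this type, such as Song and Yuan (2026), concerns a single hypothesis. For linear models, the tendency of stepwise methods to retain noise has been documented by simulation (Derksen and Keselman, 1992; Mundry and Nunn, 2009). The closest theory is that of Berk et al. (2013) and Bachoc et al. (2018), who study the largest $t$-statistic over the submodels of a linear model. Their lower bounds concern a selector that is free to search for that statistic, and Berk et al. (2013, Section 4.3) explicitly set aside the constants needed by particular procedures. Backward elimination follows a single greedy path and stops only when *every* remaining covariate is significant. We are not aware of a sharp result on its familywise error with dependent tests.

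Our main contribution is to show that, with the KCMD test, this single path is as costly as a search over all subsets. The union bound $(2^k-1)\alpha$ has the optimal constant as $\alpha\to0$ and the optimal exponent as $k\to\infty$. The reason is that, although each p-value is asymptotically uniform, their joint law can imitate the two-sided p-values of an arbitrary Gaussian vector.

Section 2 describes the test and the procedure, and Section 3 contains the main results. A valid stopping rule is given in Section 4. Section 5 treats continuous covariates and least squares, and Section 6 concludes. Proofs are in the supplementary material that follows the references.

## 2. Theoretical background

### 2.1. The kernel-based test

Let $V=(X,W)$, where $W$ is the covariate being tested, and let $c(v,v')=\exp(-\|v-v'\|^2/\sigma_c^2)$ for a fixed $\sigma_c>0$. Consider an i.i.d. sample of size $n$. Put $K_{il}=\mathbb 1\{X_i=X_l\}$ if $X$ is discrete. If $X$ is continuous, put $K_{il}=K_h(X_i-X_l)$ for a smoothing kernel of order $\nu$ and bandwidth $h$. An empty $X$ is treated as a constant. Define

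$$\psi(i,l)=\tfrac12K_{il}\,\big(c(V_i,\cdot)-c(V_l,\cdot)\big)\otimes(Y_i-Y_l).$$

The statistic $U_n$ of DFG is the average of $\langle\psi(i,l),\psi(i',l')\rangle$ over all quadruples of distinct indices. Its p-value is the conditional probability that $nU_n$ is exceeded by

$$nU_n^*=\frac1{n-1}\sum_{i\ne l}r_ir_l\langle\hat\Psi_i,\hat\Psi_l\rangle,\qquad \hat\Psi_i=\frac1n\sum_lK_{il}\big(c(V_i,\cdot)-c(V_l,\cdot)\big)\otimes\big(Y_i-\hat m(X_i)\big).$$

Here the $r_i$ are i.i.d. multipliers with mean zero, unit variance and a finite moment of order greater than two. The function $\hat m$ is the estimator of $m(X)=\mathbb E[Y|X]$ specified in DFG, which is the cell mean in the discrete case.

If $f$ is the density or mass function of $X$, the null behavior of the test is governed by the *score*

$$\Psi=f(X)\big(c(V,\cdot)-\mathbb E[c(V,\cdot)|X]\big)\otimes\big(Y-m(X)\big). \tag{2.1}$$

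### 2.2. Backward elimination

Let $p_n(j,S)$ and $\Psi_{j,S}$ denote the p-value and the score for $X=Z^{S\setminus j}$ and $W=Z^j$. Put $S_d=[d]$, and obtain $S_{s-1}$ from $S_s$ by removing an index that maximizes $p_n(j,S_s)$. Ties may be broken in any way. We call $S_d\supset\cdots\supset S_0=\emptyset$ the *elimination path*.

The selected set $\hat S_n(\alpha)$ is the first set $S$ on the path with $p_n(j,S)\le\alpha$ for all $j\in S$. It may be empty.

## 3. Asymptotic behavior of the familywise error

### 3.1. Assumptions

We work under the following conditions.

**(C1)** There is a set $A\subseteq[d]$ such that $\mathbb E[Y|Z]=\mathbb E[Y|Z^A]$ a.s. and $\mathcal H_0(j,[d])$ is false for every $j\in A$. The other $k=d-|A|\ge1$ covariates are called redundant.

**(C2)** Every test $(j,S)$ with $S\supseteq A$ behaves as follows. If its null hypothesis is false, its p-value tends to zero in probability. If the null hypothesis is true, then $0<\mathbb E\|\Psi\|^2<\infty$,

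$$nU_n=\Big\|\frac1{\sqrt n}\sum_{i=1}^n\Psi_i\Big\|^2-\mathbb E\|\Psi\|^2+o_{\mathbb P}(1),$$

and the bootstrap distribution function converges uniformly, in probability, to the limiting distribution function of $nU_n$.

Condition (C1) makes the relevant set identifiable. It implies that, for $S\supseteq A$, the hypothesis $\mathcal H_0(j,S)$ is true exactly when $j\notin A$.

Condition (C2) says that each test works as intended. For continuous $X$ and a nonzero score, it is established in Theorems 1 and 3 of DFG and their proofs, under their conditions (A1)–(A3), (T1)–(T5) and $nh^{2\nu}\to0$. For the discrete models used in our lower bounds, we verify it in Lemma 1.

### 3.2. The worst-case error

Define

$$\mathrm{FW}_k(\alpha)=\sup\ \liminf_{n\to\infty}\mathbb P\big(\hat S_n(\alpha)\not\subseteq A\big),$$

where the supremum is over models satisfying (C1)–(C2) with $k$ redundant covariates. Let $\mathrm{FW}^{\rm ind}_k(\alpha)$ be the same supremum restricted to models in which $Y\sim N(0,1)$ is independent of $Z$.

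**Theorem 1.** *Under (C1)–(C2),*

$$\limsup_{n\to\infty}\mathbb P\big(\hat S_n(\alpha)\not\subseteq A\big)\le(2^k-1)\alpha. \tag{3.1}$$

*Moreover:*

1. *For every $k\ge1$,*
$$\lim_{\alpha\to0}\frac{\mathrm{FW}_k(\alpha)}\alpha=\lim_{\alpha\to0}\frac{\mathrm{FW}^{\rm ind}_k(\alpha)}\alpha=2^k-1 .$$

2. *There is a numerical constant $C_0$ such that, as $k\to\infty$,*
$$\mathrm{FW}_k(\alpha_k)\to1\quad\text{for}\quad\alpha_k=2^{-k}\exp\Big(C_0\frac{k\log\log k}{\log k}\Big).$$
*Scalar covariates and a scalar response suffice.*

3. *As $k\to\infty$, $\mathrm{FW}^{\rm ind}_k(e^{-k/5})\to1$.*

Since $\mathrm{FW}_k$ is nondecreasing in $\alpha$, (3.1) and part (2) determine the required correction.

**Corollary 1.** *For every $\gamma\in(0,1)$, as $k\to\infty$,*

$$\sup\{\alpha:\mathrm{FW}_k(\alpha)\le\gamma\}=2^{-k(1+o(1))}.$$

In particular, dividing the level by any power of $k$ leaves a worst-case error that tends to one. By part (3), this happens even for a response that is independent noise. DFG do not carry out the last step, in which a single covariate remains. This makes no difference to parts (2) and (3), where the procedure stops with many covariates left.

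The extremal models are artificial, but the bound $k\alpha$ already fails in a simple one. Below, $\varphi$ and $\bar\Phi$ denote the standard normal density and upper tail function.

**Example 3.1.** Let $Z^1,\ldots,Z^k$ be independent and uniform on $\{\Delta,2\Delta,\ldots,q\Delta\}$, and let $Y\sim N(0,1)$ be independent of them. We let $n$, $\Delta$ and $q$ tend to infinity, in that order.

As $\Delta\to\infty$, the kernel features of distinct points become orthonormal. Up to centering and scaling, the limiting statistic for $(j,S)$ is then the analysis of variance sum of squares $R_S-R_{S\setminus j}$. Here $R_S=\sum_{T\subseteq S}\xi_T$, and the $\xi_T$ are independent chi-squared variables with $(q-1)^{|T|}$ degrees of freedom. The path therefore moves from $S$ to the subset $S\setminus j$ with the *largest* $R_{S\setminus j}$.

As $q\to\infty$, the term $\xi_S$ dominates the fluctuations of both $R_S$ and $R_S-R_{S\setminus j}$. After standardization, both converge to $g_S$, where the $g_S$, $S\neq\emptyset$, are i.i.d. standard normal. The procedure stops at $S$ when $\bar\Phi(g_S)\le\alpha$. Along the path, the successive values of $g_S$ are maxima of $1,k,k-1,\ldots,2$ new independent variables. Hence the error tends to

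$$1-(1-\alpha)^{k(k+1)/2},$$

which exceeds $k\alpha$ for every $k\ge2$ and small $\alpha$.

In this example, removing the least significant covariate selects the most significant submodel one step ahead. Theorem 1 rests on models in which the effect of this selection extends over the whole path.

### 3.3. The joint law of the p-values

Suppose that $d=k$ and $\mathbb E[Y|Z]=0$. For a family $Q=(Q_{j,S})_{j\in S\subseteq[k]}$ with continuous marginal distribution functions $F_{j,S}$, write

$$p(Q)=\big(1-F_{j,S}(Q_{j,S})\big)_{j,S}.$$

By (C2) and the central limit theorem in Hilbert spaces,

$$\big(p_n(j,S)\big)_{j,S}\xrightarrow{\mathcal D}p\big((\|N_{j,S}\|^2)_{j,S}\big), \tag{3.2}$$

where $(N_{j,S})$ is centered and jointly Gaussian with the covariance of $(\Psi_{j,S})$.

**Definition 1.** A family $Q$ is *attainable* if the law of $p(Q)$ belongs to the weak closure of the limit laws in (3.2). These laws are taken over models with finitely supported $Z$, real $Y$, $\mathbb E[Y|Z]=0$, $\mathbb EY^4<\infty$ and nonzero scores. The family is *attainable under independence* if, in addition, $Y$ can be taken standard normal and independent of $Z$.

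**Theorem 2.** *Let $(t_{j,S})$ be any centered, jointly Gaussian family with positive variances. Then $(t_{j,S}^2)$ is attainable with scalar covariates.*

Thus the nesting of the hypotheses in (1.1) places no restriction on the correlations between the tests. The models in Theorem 2 are heteroscedastic, which the null hypothesis allows. A large class of families remains available when the response is independent noise.

**Theorem 3.** *For $a\in[N]$ and $C\subseteq[k]$, let $\lambda_a(C)\ge0$ and $J_a(C)\subseteq[k]\setminus C$. Assume that*

$$J_a(B)=J_a(C)\quad\text{whenever }B\subseteq C\text{ and }\lambda_a(B)\lambda_a(C)>0. \tag{3.3}$$

*Let $g_1,\ldots,g_N$ be i.i.d. standard normal and put*

$$Q_{j,S}=\sum_{a=1}^N\lambda_a(S\setminus j)\,\mathbb 1\{j\in J_a(S\setminus j)\}\,g_a^2 .$$

*If no $Q_{j,S}$ vanishes identically, then $Q$ is attainable under independence.*

## 4. Calibration of the stopping rule

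The exponential correction can be avoided because the test admits a group of covariates as $W$. For $S\subsetneq[d]$, let $q_n(S)$ be the p-value for $X=Z^S$ and $W=Z^{[d]\setminus S}$, and put $q_n([d])=1$. Consider the following procedure.

1. Compute the entire elimination path, without stopping.
2. Select the smallest set $\tilde S_n$ on the path such that $q_n(\tilde S_n)>\alpha$.

**Theorem 4.** *Assume (C1)–(C2), and assume that the conclusions of (C2) also hold for the group tests with $S\subseteq A$. Then*

$$\mathbb P(\tilde S_n=A)\to1-\alpha\qquad\text{and}\qquad\mathbb P(\tilde S_n\not\subseteq A)\to\alpha .$$

The ingredients of this rule are not new. Testing a reduced model against the initial one is part of general-to-specific modeling (Hoover and Perez, 1999). Stopping at the first adequate model on a path is discussed by Fithian et al. (2015). No correction for selection is needed here because, asymptotically, the first true hypothesis tested is always the same one.

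## 5. Extensions

### 5.1. Continuous covariates

The lower bounds do not depend on discreteness.

**Proposition 1.** *Theorems 2 and 3, and the lower bounds in Theorem 1, also hold over models whose covariates have an infinitely differentiable, compactly supported density. Here the smoothing version of the test is used, under conditions (A1)–(A3) of DFG and $nh^{2\nu}\to0$.*

### 5.2. Least squares

The same mechanism affects classical backward elimination in a familiar design. Let $y$ be a standard normal vector, regressed on $k$ fixed columns with nonsingular Gram matrix $\Sigma$. Let $t_{j,S}$ be the standardized coefficient of column $j$ in submodel $S$, computed with known variance. The path now removes the index with the smallest $|t_{j,S}|$. With critical value $z$, a covariate is retained exactly when

$$M_k=\max_{1\le s\le k}\ \min_{j\in S_s}|t_{j,S_s}|\ge z .$$

Let $\kappa$ be the maximum over $S$ of the largest eigenvalue of the correlation matrix of $(t_{j,S})_{j\in S}$.

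**Theorem 5.**

1. *For every $\Sigma$ and $x\ge1$,*
$$\mathbb P(M_k^2\ge\kappa x)\le\exp\big(k\sqrt{ex}\,e^{-x/2}\big)-1 .$$

2. *If $\Sigma=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$ with fixed $\rho\in(0,1)$, then $\kappa=1+\rho$ for $k\ge2$ and, as $k\to\infty$,*
$$\frac{M_k^2}{2\log k}\xrightarrow{\mathbb P}1+\rho .$$

By part (1), the critical value $\{2\kappa(\log k+\log\log k)\}^{1/2}$ gives an error tending to zero. By part (2), it is optimal to first order under equicorrelation. The Bonferroni critical value is asymptotic to $(2\log k)^{1/2}$. Therefore, for every positive common correlation, Bonferroni-corrected backward elimination retains noise with probability tending to one.

## 6. Conclusions and further research

Backward elimination with the KCMD test inspects quadratically many hypotheses, but its worst-case error is that of a search over all $2^k-1$ submodels. This does not affect the validity of the individual tests in DFG, nor does it show that their data analysis selected a redundant covariate. It does show that the stated guarantee must be replaced by (3.1), unless further assumptions are made or the stopping rule is changed.

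Our results for the kernel test keep $\sigma_c$ fixed, as the theory in DFG does, and let $n\to\infty$ before $k$ grows or $\alpha$ decreases. They do not cover data-driven scaling or quantify the sample sizes at which the worst case appears. For a response independent of the covariates, the optimal constant is $2^k-1$, but we have only located the optimal exponent between $1/5$ and $\log2$. Its exact value remains open.

## References

Bachoc, F., Blanchard, G. and Neuvial, P. (2018). On the post selection inference constant under restricted isometry properties. *Electronic Journal of Statistics*, 12, 3736–3757.

Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. *Annals of Statistics*, 41, 802–837.

Derksen, S. and Keselman, H. J. (1992). Backward, forward and stepwise automated subset selection algorithms: frequency of obtaining authentic and noise variables. *British Journal of Mathematical and Statistical Psychology*, 45, 265–282.

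Diz-Castro, D., Febrero-Bande, M. and González-Manteiga, W. (2025). A kernel-based framework for covariate significance tests in nonparametric regression. arXiv:2505.14851.

Fithian, W., Taylor, J., Tibshirani, R. and Tibshirani, R. J. (2015). Selective sequential model selection. arXiv:1512.02565.

Hoover, K. D. and Perez, S. J. (1999). Data mining reconsidered: encompassing and the general-to-specific approach to specification search. *Econometrics Journal*, 2, 167–191.

Ito, M., Saito, A. and Nishizeki, T. (1989). Secret sharing scheme realizing general access structure. *Electronics and Communications in Japan, Part III*, 72, 56–64.

Li, L., Cook, R. D. and Nachtsheim, C. J. (2005). Model-free variable selection. *Journal of the Royal Statistical Society B*, 67, 285–299.

Mundry, R. and Nunn, C. L. (2009). Stepwise model fitting and statistical inference: turning noise into signal pollution. *American Naturalist*, 173, 119–123.

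Song, X. and Yuan, J. (2026). A projection approach to nonparametric significance and conditional independence testing. arXiv:2602.15289.

Venkataramanan, R., Sarkar, T. and Tatikonda, S. (2014). Lossy compression via sparse linear regression: computationally efficient encoding and decoding. *IEEE Transactions on Information Theory*, 60, 3265–3278.

Wi, K., Kim, H., Mrkvička, T., Mateu, J. and Park, J. (2026). Robust nonparametric testing approaches for spatial regression. arXiv:2604.27569.

Zambom, A. Z. and Akritas, M. G. (2012). Nonparametric model checking and variable selection. arXiv:1205.6761.

---

# Supplementary material

## S1. Notation and technical lemmas

Let $O_\alpha$ be the set of arrays $(p_{j,S})$ with the following property. Starting from $[k]$ and repeatedly removing a *strict* maximizer of $p_{\cdot,S}$, one reaches a nonempty set at which all p-values are strictly below $\alpha$. This set is open. If the observed p-values belong to it, the procedure selects a nonempty set.

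We will use the fact that $L^2$ convergence of centered Hilbert-valued variables implies convergence in law of the Gaussian variables with the same covariances. Indeed, a centered Gaussian pair $(N,N')$ with the covariance of $(\Psi,\Psi')$ satisfies $\mathbb E\|N-N'\|^2=\mathbb E\|\Psi-\Psi'\|^2$.

**Lemma 1.** *Suppose that $X$ is finitely supported, $Y$ is real, $\mathbb E[Y|V]=0$, $\mathbb EY^4<\infty$ and $\mathbb P(\Psi\ne0)>0$. Then the conclusions of (C2) under the null hypothesis hold.*

**Proof.** We have $\mathbb E\psi(i,l)=0$ and $\mathbb E[\psi(i,l)|V_i,Y_i]=\Psi_i/2$. Hence $\psi(i,l)=\Psi_i/2+\Psi_l/2+\psi_2(i,l)$, with $\psi_2$ degenerate.

Substituting this into $U_n$ gives $\{n(n-1)\}^{-1}\sum_{i\ne l}\langle\Psi_i,\Psi_l\rangle$, plus completely degenerate U-statistics of orders three and four. The latter have mean zero and variance $O(n^{-3})$. The expansion follows from the law of large numbers for $\|\Psi_i\|^2$.

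There are finitely many cells, so their frequencies and the cell means of $Y$ and $c(V,\cdot)$ converge uniformly. Therefore

$$\mathbb E^*\Big\|n^{-1/2}\sum_ir_i(\hat\Psi_i-\Psi_i)\Big\|^2=\frac1n\sum_i\|\hat\Psi_i-\Psi_i\|^2\xrightarrow{\mathbb P}0,$$

where $\mathbb E^*$ is expectation given the sample. Also, $n^{-1}\sum_ir_i^2\|\hat\Psi_i\|^2\to\mathbb E\|\Psi\|^2$ in probability. The conditional multiplier central limit theorem in Hilbert spaces now shows that $nU_n^*$ has the same limit as $nU_n$. That limit has a continuous distribution function because the score is nonzero, so the convergence is uniform. ∎

**Lemma 2.**

1. *Attainability is preserved by continuous, strictly increasing transformations of the coordinates. It is also preserved by limits in law with continuous marginals.*
2. *If $Q$ is attainable, then $\mathrm{FW}_k(\alpha)\ge\mathbb P(p(Q)\in O_\alpha)$.*

*Both statements hold within any subclass of models, in particular under independence.*

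**Proof.** Such transformations do not change $p(Q)$. If $Q^{(r)}\to Q$ in law, the marginal distribution functions converge uniformly by Pólya's theorem, so $p(Q^{(r)})\to p(Q)$ in law. For (2), apply the portmanteau theorem to the open set $O_\alpha$, first in (3.2) and then along the approximating models. ∎

For finitely supported covariates $D=(D^1,\ldots,D^k)$, let $f_C$ be the mass function of $D^C$. Define the *linear scores*

$$\ell_{j,S}=f_{S\setminus j}(D^{S\setminus j})\big(D^j-\mathbb E[D^j|D^{S\setminus j}]\big).$$

At a support point $x$, this can be written as

$$\ell_{j,S}(x)=\sum_{x'}\mathbb P(D=x')\,\mathbb 1\{x'^{\,S\setminus j}=x^{S\setminus j}\}\,(x^j-x'^j). \tag{S.1}$$

**Lemma 3.** *Let $Y$ be real, with $\mathbb E[Y|D]=0$ and $\mathbb EY^4<\infty$. Assume that no $Y\ell_{j,S}$ vanishes a.s. If $(G_{j,S})$ is centered Gaussian with the covariance of $(Y\ell_{j,S})$, then $(\|G_{j,S}\|^2)$ is attainable through the models $(\delta D,Y)$, $\delta\to0$.*

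**Proof.** The feature map $\phi(v)=c(v,\cdot)$ is Fréchet differentiable at zero, and $\|\phi'(0)v\|^2=2\|v\|^2/\sigma_c^2$. Scaling $D$ changes neither its cell probabilities nor the σ-algebras it generates. In $D^S-\mathbb E[D^S|D^{S\setminus j}]$, only the $j$th component can be nonzero. Hence, by (2.1),

$$\delta^{-1}\Psi_{j,S}\to\phi'(0)(Y\ell_{j,S})\quad\text{in }L^2,$$

where $\ell_{j,S}$ is placed in the $j$th component. Thus $\sigma_c^2\|N_{j,S}\|^2/(2\delta^2)\to\|G_{j,S}\|^2$ jointly in law, and Lemma 2 applies. ∎

The next lemma lets us prescribe both the information carried by each group of covariates and its density weight. It uses the additive secret sharing construction of Ito et al. (1989).

**Lemma 4.** *On a finite probability space, let $(\mathcal G_C)_{C\subseteq[k]}$ be σ-algebras that increase with $C$, with $\mathcal G_\emptyset$ trivial. Let $H_j$ be $\mathcal G_{\{j\}}$-measurable vectors. Let $w_C\ge0$ be $\mathcal G_C$-measurable, with $w_\emptyset=1$. Assume that none of the vectors*

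$$\tilde\ell_{j,S}=w_{S\setminus j}\big(H_j-\mathbb E[H_j|\mathcal G_{S\setminus j}]\big)$$

*vanishes a.s. If $(G_{j,S})$ is centered Gaussian with the covariance of $(\tilde\ell_{j,S})$, then $(\|G_{j,S}\|^2)$ is attainable under independence.*

**Proof.** By Lemma 2, we may assume that all weights are positive. Let $\pi_C(\omega)$ be the probability of the atom of $\mathcal G_C$ containing $\omega$. For nonempty $B$ and a large constant $\Lambda$, define the $\mathcal G_B$-measurable integer

$$n_B=\Big\lceil\Lambda\prod_{C\subseteq B}(\pi_C/w_C)^{(-1)^{|B\setminus C|}}\Big\rceil .$$

Since $\pi_\emptyset/w_\emptyset=1$, Möbius inversion gives

$$\prod_{\emptyset\ne B\subseteq C}n_B=\Lambda^{2^{|C|}-1}\,\frac{\pi_C}{w_C}\,(1+o(1))\qquad\text{as }\Lambda\to\infty. \tag{S.2}$$

Given $\omega$, draw independent variables $u_B$, uniform on $[n_B]$. Encode the pair formed by the atom of $\mathcal G_B$ and $u_B$ injectively as an element $\theta_B$ of a fixed cyclic group $\mathbb Z_q$. Independently for each $B$, draw shares $(\theta_{B,j})_{j\in B}$ uniformly from $\mathbb Z_q^B$, subject to their sum being $\theta_B$. Let $L_j$ be an injective integer code for $(\theta_{B,j})_{B\ni j}$.

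Put $D^j=(H_j,\tau L_j)$ with $\tau>0$. Since $L_j$ contains $\theta_{\{j\}}$, it determines $H_j$. Thus $D^j$ and $L_j$ carry the same information.

The shares held by $C$ determine $\theta_B$ for every nonempty $B\subseteq C$. For $B\not\subseteq C$, the shares of $\theta_B$ held by $C$ are independent uniform variables, whatever the value of $\theta_B$. Consequently,

$$f_C(D^C)=\beta_C\,\pi_C\prod_{\emptyset\ne B\subseteq C}n_B^{-1}$$

for a nonrandom $\beta_C>0$. Moreover, $D^C$ determines the atom of $\mathcal G_C$, and its conditional law given $\omega$ depends only on that atom. Hence $\mathbb E[H_j|D^C]=\mathbb E[H_j|\mathcal G_C]$.

Let $\tau\to0$ and then $\Lambda\to\infty$. By (S.2), each linear score, multiplied by a positive constant, converges to $(\tilde\ell_{j,S},0)$. Take $Y\sim N(0,1)$ independent of everything else and apply Lemmas 2 and 3. ∎

## S2. Proofs of Theorems 2 and 3

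**Proof of Theorem 2.** Write $t_{j,S}=\sum_{a=1}^Nu_{j,S}(a)g_a$, with i.i.d. standard normal $g_a$. For $j\in T$ and $|T|\ge2$, put

$$\beta_{a,j,T}=\sum_{R\supseteq T}(-1)^{|R\setminus T|}u_{j,R}(a).$$

By Möbius inversion,

$$\sum_{T\supseteq S}\beta_{a,j,T}=u_{j,S}(a)\qquad\text{for }j\in S,\ |S|\ge2. \tag{S.3}$$

Let $x_a=(u_{j,\{j\}}(a))_{j\in[k]}\in\mathbb R^k$. Denote the canonical basis vectors by $e_j$ and the indicator vector of a set $B$ by $\mathbf 1_B$. For $\tau>0$, form the following list of points:

- a *center* $x_a+\tau a\mathbf 1_{[k]}$ for each $a\in[N]$;
- a *neighbor* $x_a-\beta_{a,j,T}e_j+\tau a\mathbf 1_{T\setminus j}$ for each triple $(a,j,T)$ with $j\in T$ and $|T|\ge2$;
- one further point, not depending on $\tau$, chosen so that the list sums to zero at $\tau=0$.

Let $D$ be uniform on this list, counted with multiplicity, and let $n_0$ be the length of the list.

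Every coordinate of every point is an affine function of $\tau$. For all sufficiently small $\tau>0$, two such coordinates coincide only if their intercepts and slopes coincide. Thus neighbor $(a,i,T)$ agrees with center $a$ exactly on the coordinates in $T\setminus i$. Apart from its own neighbors, no other point agrees with center $a$ in any coordinate.

We now evaluate (S.1) at center $a$. If $|S|\ge2$, the points that contribute are the neighbors $(a,i,T)$ with $S\setminus j\subseteq T\setminus i$. Those with $i\ne j$ contribute $O(\tau)$. Those with $i=j$ are indexed by $T\supseteq S$, and each contributes $\beta_{a,j,T}/n_0+O(\tau)$. By (S.3), the linear score is therefore $u_{j,S}(a)/n_0+O(\tau)$. If $S=\{j\}$, it is $u_{j,S}(a)+O(\tau)$, because $\mathbb ED=O(\tau)$.

Given $D$, let $Y$ be centered normal, with variance $1$ at the centers and variance $\tau$ elsewhere. All linear scores remain bounded as $\tau\to0$. Hence the covariance matrix of $(Y\ell_{j,S})$ converges to that of $(t_{j,S})$, up to a positive scaling of each coordinate. Lemmas 2 and 3 complete the proof. ∎

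**Proof of Theorem 3.** Let $I$ be uniform on $[N]$, let $\zeta$ be a uniform sign, and let $\mu_1,\ldots,\mu_k$ be uniform on $\{-r,\ldots,r\}$, all independent. We specify the objects in Lemma 4. For $C\ne\emptyset$, the σ-algebra $\mathcal G_C$ reveals $I$. On the event $\{I=a\}$, the remaining definitions are as follows.

*Case 1: $\lambda_a(\emptyset)=0$.* Put $\gamma_a=r^{-2}$ and $H_j=\gamma_a(\zeta+\mu_j)e_a\in\mathbb R^N$. Let $\mathcal G_C$ reveal $\zeta+\mu_j$ for $j\in C$. For every $B\subseteq C$ with $\lambda_a(B)>0$, let it also reveal $\mu_j$ for $j\in J_a(B)$ and $\zeta+\mu_j$ for $j\notin J_a(B)$.

*Case 2: $\lambda_a(\emptyset)>0$.* Put $\gamma_a=\lambda_a(\emptyset)^{1/2}$ and $H_j=\gamma_a\zeta\,\mathbb 1\{j\in J_a(\emptyset)\}e_a$. Let $\mathcal G_C$ reveal $H_j$ for $j\in C$.

In both cases, put $w_C=\lambda_a(C)^{1/2}/\gamma_a$ for $C\ne\emptyset$. The σ-algebras increase with $C$, and the measurability requirements of Lemma 4 hold. We claim that, with $C=S\setminus j$,

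$$\tilde\ell_{j,S}-\zeta\,\lambda_I(C)^{1/2}\,\mathbb 1\{j\in J_I(C)\}\,e_I\to0\quad\text{in }L^2\text{ as }r\to\infty. \tag{S.4}$$

If $C=\emptyset$, then $\tilde\ell_{j,S}=H_j$, since $\mathbb EH_j=0$. The difference in (S.4) is $O(1/r)$ in Case 1 and zero in Case 2.

Now let $C\ne\emptyset$ and work on $\{I=a\}$. If $\lambda_a(C)=0$, both terms vanish, so assume that $\lambda_a(C)>0$.

In Case 2, condition (3.3) gives $J_a(\emptyset)=J_a(C)$, which is disjoint from $C$. Then $\mathcal G_C$ reveals nothing about $\zeta$, and the difference in (S.4) is zero.

In Case 1, condition (3.3) and $C\cap J_a(C)=\emptyset$ show that $\mathcal G_C$ reveals exactly $\mu_i$ for $i\in J_a(C)$ and $\zeta+\mu_i$ for $i\notin J_a(C)$. Therefore

$$\tilde\ell_{j,S}=\lambda_a(C)^{1/2}\,\mathbb 1\{j\in J_a(C)\}\,\big(\zeta-\mathbb E[\zeta|\mathcal G_C]\big)e_a .$$

The conditional expectation is bounded by one. It is zero unless some revealed sum satisfies $|\zeta+\mu_i|\ge r$, and this has probability $O(1/r)$. This proves (S.4).

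The vector $(\zeta\,\mathbb 1\{I=a\})_{a\in[N]}$ has the covariance of $N^{-1/2}(g_a)_{a\in[N]}$. Hence the squared norms in Lemma 4 converge jointly in law to $(Q_{j,S}/N)$, and Lemma 2 applies. ∎

## S3. Proof of Theorem 1

**The upper bound.** Let $S\supsetneq A$. By (C1)–(C2), $p_n(j,S)$ tends to zero for $j\in A$ and is asymptotically uniform for $j\in S\setminus A$. There are finitely many such sets, so

$$\mathbb P(\text{the elimination path passes through }A)\to1. \tag{S.5}$$

On this event, an error requires stopping at one of the $2^k-1$ sets $S\supsetneq A$. Fix one index $j(S)\in S\setminus A$ for each of them. Stopping at $S$ implies $p_n(j(S),S)\le\alpha$, and the union bound gives (3.1).

**Part (1).** Apply Theorem 3 with one index for each nonempty $T\subseteq[k]$. Put $J_T(C)=T\setminus C$ and, for $\epsilon>0$,

$$\lambda_T(C)=\begin{cases}1&\text{if }|T\setminus C|=1\text{ and }C\subset T,\\ \epsilon&\text{if }|T\setminus C|=1\text{ and }C\not\subset T,\\0&\text{otherwise.}\end{cases}$$

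Two nested sets that each miss exactly one element of $T$ miss the same element, so (3.3) holds. Therefore

$$Q_{j,S}=g_S^2+\epsilon\sum_{T:\,j\in T\subsetneq S}g_T^2 \tag{S.6}$$

is attainable under independence. For fixed $S$, these variables have a common law and are a.s. distinct. The path thus removes the index with the smallest $Q_{j,S}$.

Let $2\bar\Phi(z)=\alpha$, and consider the disjoint events

$$E_T=\{g_T^2>z^2\}\cap\bigcap_{T'\ne T}\{g_{T'}^2<2^{-k}z^2\}.$$

Suppose that $E_T$ occurs and $S\supsetneq T$. The sum in (S.6) is larger than $z^2$ for $j\in T$ and smaller than $z^2$ for $j\notin T$. Hence the path reaches $T$, for every $\epsilon>0$. As $\epsilon\to0$, all the p-values at $T$ converge to $2\bar\Phi(|g_T|)<\alpha$. Lemma 2 and Fatou's lemma give

$$\mathrm{FW}^{\rm ind}_k(\alpha)\ge\sum_T\mathbb P(E_T)=(2^k-1)\,\alpha\,\big\{1-2\bar\Phi(2^{-k/2}z)\big\}^{2^k-2}.$$

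The last factor tends to one as $\alpha\to0$. Together with (3.1), this proves part (1).

**Part (2).** We make the path perform a greedy search in a Gaussian tree. Accumulating successive maxima in this way is the principle of the encoder of Venkataramanan et al. (2014). The additional difficulty is that the procedure remembers only its current set. We therefore use a small pool of covariates to make the choices, and almost all the others to record them in binary.

*Step 1: encoding the tree.* For large $k$, put

$$m=\lfloor\log_2(k/\log k)\rfloor,\qquad b=2^m,\qquad L=\Big\lfloor\frac{k-b}{m+1}\Big\rfloor .$$

Choose disjoint subsets of $[k]$: a pool $P$ of size $b+L$, and blocks $B_1,\ldots,B_L$ of size $m$. List the subsets of $B_l$ as $B_l(1),\ldots,B_l(b)$.

We attach a set $S_w$ to every word $w$ over $[b]$ of length at most $L$. For the empty word, $S_\emptyset=[k]$. If $w$ has length $l<L$, let $j_1(w),\ldots,j_b(w)$ be the $b$ smallest elements of $P\cap S_w$, and put

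$$S_{wi}=S_w\setminus\big(\{j_i(w)\}\cup B_{l+1}(i)\big).$$

The *route* from $S_w$ to $S_{wi}$ removes $j_i(w)$ first and then the elements of $B_{l+1}(i)$ in increasing order.

A set reached on this route after at least one removal determines $w$ and $i$. Indeed, the number of missing pool elements gives $l+1$. The intersections with $B_1,\ldots,B_l$ give $w$. The pool element missing relative to $S_w$ then gives $i$. The assignments in the next step are therefore unambiguous.

*Step 2: the statistics.* Let $(g_w)$ be i.i.d. standard normal variables indexed by all these words. Put $\xi_\emptyset=g_\emptyset$. For a word of length $l\ge1$, put

$$\xi_w=l^{-1/2}\sum_{s=1}^lg_{w_1\cdots w_s}.$$

For $\epsilon>0$, define standard normal variables $t_{j,S}$ as follows.

- At $S_w$ with $|w|<L$, the index $j_i(w)$ receives $(\xi_w-\epsilon g_{wi})/\sqrt{1+\epsilon^2}$ for each $i\in[b]$. All other indices receive $\xi_w$.
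- At a set strictly between $S_w$ and $S_{wi}$ on their route, the next index to be removed receives $g_\emptyset$. All other indices receive $\xi_{wi}$.
- At $S_w$ with $|w|=L$, all indices receive $\xi_w$.
- At any other set, all indices receive $g_\emptyset$.

By Theorem 2, the family $(t_{j,S}^2)$ is attainable with scalar covariates. Its p-values are $2\bar\Phi(|t_{j,S}|)$.

*Step 3: the path.* These p-values are unchanged when all the $g_w$ change sign, so we may condition on $g_\emptyset>0$. Build a word $w^*$ of length $L$ by appending, at each stage, the letter $i$ that maximizes $g_{wi}$. The $L$ selected values are independent, and each is the maximum of $b$ standard normal variables.

Put $a=(2\log b-6\log\log k)^{1/2}$. Let $E$ be the event that $g_\emptyset<a$ and all $L$ selected values exceed $a$. For large $k$, the bound $\bar\Phi(a)\ge\varphi(a)/(2a)$ gives $b\bar\Phi(a)\ge(\log k)^2$. Hence

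$$\mathbb P(E^c\mid g_\emptyset>0)\le2\bar\Phi(a)+Le^{-(\log k)^2}\to0 .$$

Fix an outcome in $E$ with $g_\emptyset>0$. Every nonempty prefix $w$ of $w^*$ satisfies $\xi_w>a\sqrt{|w|}>g_\emptyset>0$.

Let $w$ be a prefix of length less than $L$, possibly empty, and let $i$ be the next letter of $w^*$. We have $\xi_w>0$, and $g_{wi}$ is positive and is the unique maximum among $g_{w1},\ldots,g_{wb}$. Thus, for all sufficiently small $\epsilon$, the unique minimizer of $|t_{j,S_w}|$ is $j_i(w)$. The path then follows the route to $S_{wi}$, because $|g_\emptyset|<\xi_{wi}$.

By induction, the path reaches the nonempty set $S_{w^*}$. There, every p-value equals

$$2\bar\Phi(\xi_{w^*})\le e^{-\xi_{w^*}^2/2}<e^{-a^2L/2}.$$

Finally, $mL=k-O(k/\log k)$ and $L=O(k/\log k)$. For a suitable $C_0$, it follows that

$$\tfrac12a^2L=mL\log2-3L\log\log k\ \ge\ k\log2-C_0\frac{k\log\log k}{\log k}.$$

Letting $\epsilon\to0$, Lemma 2 and Fatou's lemma yield $\mathrm{FW}_k(\alpha_k)\ge\mathbb P(E\mid g_\emptyset>0)\to1$.

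**Part (3).** Let $s=\lceil k\bar\Phi(0.6)\rceil$. We apply Theorem 3 with an index for each $i\in[k]$, defined as follows:

- if $i\notin C$ and $|C|\ge s-1$, put $\lambda_i(C)=1$ and $J_i(C)=\{i\}$;
- if $i\in C$ and $|C|=s-1$, put $\lambda_i(C)=1$ and $J_i(C)=[k]\setminus C$;
- otherwise, put $\lambda_i(C)=0$ and $J_i(C)=\emptyset$.

If $B\subsetneq C$ both have positive weight, then $|C|\ge s$, so neither set contains $i$. Hence (3.3) holds. The resulting family equals $g_j^2$ when $|S|>s$ and $\sum_{i\in S}g_i^2$ when $|S|=s$. To make it nonzero when $|S|<s$, add the indices $T$ from part (1) with $|T|<s$ and $\epsilon=0$. These do not affect larger sets.

Now repeat each index $i$ a number $r$ of times, standardize, and let $r\to\infty$. By the central limit theorem and Lemma 2, there is a family, attainable under independence, with

$$Q_{j,S}=g_j\quad(|S|>s),\qquad Q_{j,S}=s^{-1/2}\sum_{i\in S}g_i\quad(|S|=s).$$

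Its path reaches the set indexing the $s$ largest of $g_1,\ldots,g_k$. By the law of large numbers for upper order statistics, their sum is $k\varphi(0.6)(1+o_{\mathbb P}(1))$. With probability tending to one, the common p-value at that set is therefore at most

$$\exp\Big\{-k\,\frac{\varphi(0.6)^2}{2\bar\Phi(0.6)}\,(1+o_{\mathbb P}(1))\Big\}.$$

The same order-statistic calculation underlies the lower bound in Berk et al. (2013). Since $\varphi(0.6)^2/(2\bar\Phi(0.6))=0.202\ldots>1/5$, Lemma 2 completes the proof. ∎

## S4. Proofs of the remaining results

**Proof of Theorem 4.** Let $S\subsetneq A$ and choose $j\in A\setminus S$. If $\mathbb E[Y|Z]=\mathbb E[Y|Z^S]$ a.s., then $\mathcal H_0(j,[d])$ would hold, contrary to (C1). Hence $q_n(S)\to0$ in probability.

Combining this with (S.5), the following holds with probability tending to one: $\tilde S_n=A$ if $q_n(A)>\alpha$, and $\tilde S_n\supsetneq A$ otherwise. Since $q_n(A)$ is asymptotically uniform, the result follows. ∎

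**Proof of Proposition 1.** It suffices to approximate the limit law (3.2) of a model $(Z,Y)$ in Definition 1. Put $\tilde Z=Z+\eta U$, where $U$ is independent of $(Z,Y)$ and has i.i.d. coordinates. Choose their density to be infinitely differentiable, bounded by one, and positive exactly on $(-1,1)$. Take $\eta$ so small that, for each covariate, the closed cubes around distinct support points are disjoint.

For every nonempty conditioning vector $\tilde X$, the density is smooth, compactly supported, and vanishes to every order at the boundary of its support. The regression function is zero. The conditional law of $\tilde W$ given $\tilde X$ is constant on each cube, so $x\mapsto\mathbb E[c(\tilde V,v')|\tilde X=x]$ has bounded continuous derivatives there, uniformly in $v'$. Together with $\mathbb EY^4<\infty$, these facts give (T1)–(T5) of DFG. An empty conditioning vector is covered by Lemma 1.

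Now let $\eta\to0$, and let the coordinate density of $U$ converge to $1/2$ on $(-1,1)$. The vector $\tilde X$ determines $X$ and carries no further information about $Z$. By bounded convergence and continuity of the feature map,

$$\mathbb E\big\|(2\eta)^{\dim X}\tilde\Psi_{j,S}-\Psi_{j,S}\big\|^2\to0 .$$

The new scores are thus eventually nonzero, so (C2) holds. Their limit laws in (3.2) converge to that of $(Z,Y)$. Independence of $Y$ from the covariates is preserved. ∎

**Proof of Theorem 5.** For part (1), let $t_S=(t_{j,S})_{j\in S}$ have correlation matrix $\Gamma_S$, and put $s=|S|$. If $\min_jt_{j,S}^2\ge\kappa x$, then

$$t_S^\top\Gamma_S^{-1}t_S\ge\|t_S\|^2/\kappa\ge sx .$$

The left-hand side has the $\chi^2_s$ distribution. By Chernoff's bound, this event has probability at most $(xe^{1-x})^{s/2}$. Summing over nonempty $S$ gives $(1+\sqrt{ex}\,e^{-x/2})^k-1$, which implies the claim.

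For part (2), inverting $\Sigma_S$ shows that the off-diagonal entries of $\Gamma_S$ equal $-\rho/(1+(s-2)\rho)$ when $s\ge2$. Its largest eigenvalue is therefore $1+\rho/(1+(s-2)\rho)$, and $\kappa=1+\rho$. Part (1) gives the required upper bound on $M_k$.

For the lower bound, represent the inner products of $y$ with the columns as

$$v_j=\sqrt{1-\rho}\,g_j+\sqrt\rho\,g_0,$$

with i.i.d. standard normal $g_0,\ldots,g_k$. Let $v_+$ and $v_-$ be the maximum and minimum of the $v_j$. Both $v_+$ and $-v_-$ equal $\{2(1-\rho)\log k\}^{1/2}(1+o_{\mathbb P}(1))$. With probability tending to one, we therefore have $v_-<0<v_+$ and

$$(1+2\rho)^{-1}<|v_-|/v_+<1+2\rho. \tag{S.7}$$

Within a set $S$, the statistic $t_{j,S}$ is a common positive multiple of $v_j-\mu$, where

$$\mu=\frac{\rho\sum_{i\in S}v_i}{1+(s-1)\rho},\qquad\text{so that}\qquad\sum_{i\in S}(v_i-\mu)=\frac{1-\rho}\rho\,\mu .$$

The path removes the value closest to $\mu$. Note that $v_-<\mu<v_+$, because $\mu$ is a convex combination of the $v_i$ and zero, with positive weight on zero.

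Suppose that $s\ge3$, both extremes are present, and $v_+$ is removed. Every other value then satisfies $v_i-\mu\le-(v_+-\mu)$. Consequently,

$$\frac{1-\rho}\rho\,\mu\le-(s-2)(v_+-\mu)<0 .$$

It follows that $\mu\le-\rho v_+$, and hence $v_-\le2\mu-v_+\le-(1+2\rho)v_+$. This contradicts (S.7). By symmetry, $v_-$ cannot be removed either.

The last two covariates are therefore the two extremes. Their absolute statistics are

$$\frac{v_+-\rho v_-}{\sqrt{1-\rho^2}}\qquad\text{and}\qquad\frac{\rho v_+-v_-}{\sqrt{1-\rho^2}},$$

and both equal $\{2(1+\rho)\log k\}^{1/2}(1+o_{\mathbb P}(1))$. ∎
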